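# Local minima in Hankel norm system reduction

Claude

*Autonomous unpublished manuscript*

**Abstract** Given a stable linear time-invariant system with $m$ inputs and $p$ outputs, we consider minimization of the Hankel norm error over the state-space matrices of a stable model of order $k$. We show that every nonzero critical value of this nonconvex program is a Hankel singular value. Every local minimum is global if the nonzero Hankel singular values are distinct, or if $\min\{m,p\}\le 2$. In the remaining cases we bound the orders $k$ at which non-global local minima can occur, and pure delays show that the bound is sharp. For every such system, each component of a strict sublevel set contains a global minimizer. When all local minima are global, descent combined with balancing and small random trial steps converges in value to the optimum almost surely.

**Keywords** Hankel norm · system reduction · spurious local minima · Schmidt pairs · nonsmooth optimization · global convergence

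## 1 Introduction

Fitting a low-order model to a dynamical system is a nonconvex problem, and local optimization is not normally expected to solve it globally. For the $H_2$-norm there may be several local minima, and the number of complex critical points grows rapidly with the orders involved [13].

An experiment of Dao and Noll [8, Sect. 10.2] suggests that the Hankel norm behaves differently. To test their bundle method, they reduced a multivariable engine model of order 15 to each order $k=1,\dots,14$, starting from random data. Their theory guarantees only a critical point. Yet every run ended at, or very near, the global optimum $\sigma_{k+1}$.

This paper shows that there is a general principle behind this observation. Let $d=\min\{m,p\}$, and let $n(\sigma)$ be the number of Hankel singular values which are at least $\sigma$. We prove that a non-global local minimum with value $\sigma$ can exist only if $\sigma$ is a Hankel singular value and

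$$n(\sigma)\le k<n(\sigma)+(d-2)\bigl(\kappa(\sigma)-1\bigr).\tag{1}$$

Here $\kappa(\sigma)$ is the length of the longest chain of time-shifted Schmidt pairs, which is at most the multiplicity of $\sigma$. A generic system therefore has no such minima at any order, and neither has any system with at most two inputs or at most two outputs. The variables are the real entries of $(A,B,C)$, constrained only by stability, and non-minimal realizations are included.

The *global* minimizers are described by the classical theory of Adamjan, Arov and Krein [1], Ball and Helton [4], and Glover [11]. In the scalar case optimality can be recognized by a winding number [1,16], but multivariable systems require a second-order analysis. For unstructured low-rank least squares, absence of non-global local minima goes back to Baldi and Hornik [3]. Related dynamic results include gradient identification with models large enough to contain the true system [12], and full-order LQG control [18], where the conclusion fails at reduced order. We know of no earlier result of this kind for multivariable system reduction at arbitrary order.

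Our proof borrows invariant subspace arguments in an indefinite metric, which go back to Pontryagin and were applied to Hankel operators in [4,17]. It also uses unitary extension of shift-invariant forms [2,7]. For the structure of Schmidt subspaces see [5,10].

Section 2 states the program, and Sect. 3 locates its critical values. Section 4 studies the active singular vectors at a critical point. Sections 5 and 6 count second-order directions and turn them into descent curves. The main theorem and its sharpness are in Sect. 7, and global convergence is treated in Sect. 8.

### Notation

$H^2_m$ is the space of square summable sequences $(u_t)_{t\ge0}$ in $\mathbb R^m$, identified with $u(z)=\sum u_tz^t$, and $S$ is multiplication by $z$. Integrals are over the unit circle, with normalized Lebesgue measure unless another measure is shown. Functions and measures have real Fourier coefficients unless we complexify. *Analytic* means analytic near the closed unit disk. For a symmetric bilinear form $b$ we write $b(w)=b(w,w)$.

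## 2 The reduction program

Consider $G(z)=\sum_{t\ge0}g_tz^{-t-1}$ with exponentially decaying $g_t\in\mathbb R^{p\times m}$. This is our standing hypothesis, and $G$ need not be rational. The Hankel operator $\Gamma=(g_{s+t}):H^2_m\to H^2_p$ is compact. Its singular values, padded with zeros, are $\sigma_1\ge\sigma_2\ge\cdots$.

Fix $k\ge1$, and let $\mathcal S$ be the open set of real triples $\mathbf x=(A,B,C)$ of order $k$ for which $A$ has spectral radius less than 1. Put

$$Ru=\sum_tA^tBu_t,\qquad Ly=\sum_t(A^\top)^tC^\top y_t,\qquad \Gamma(\mathbf x)=L^*R,$$

so that $RS=AR$ and $LS=A^\top L$. We study

$$\text{minimize } f(\mathbf x)=\|\Gamma-\Gamma(\mathbf x)\|\quad\text{subject to }\mathbf x\in\mathcal S.\tag{2}$$

Clearly $f\ge\sigma_{k+1}$, and this is the optimal value (see [11], or Theorem 2 below). A local minimizer with $f(\mathbf x)>\sigma_{k+1}$ is called *spurious*.

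*Remark 1* The bilinear transformation is a diffeomorphism between stable continuous time and discrete time triples which preserves the Gramians. Our results therefore apply to stable finite-dimensional continuous time systems, and so to program (15) of [8].

Let $\mathcal H=H^2_m\times H^2_p$. For $w=(u,y)$ put $\hat w(z)=(u(z),y(\bar z))$ on the unit circle. The partially defined isometry

$$T(u,Sy)=(Su,y)$$

multiplies $\hat w$ by $z$. A *chain* of length $l$ is a sequence $w,Tw,\dots,T^{l-1}w$ with $w\ne0$. Its members are linearly independent.

**Definition 1** For a singular value $\sigma>0$, $\kappa(\sigma)$ is the greatest length of a chain in the Schmidt space $K(\sigma)=\{(u,y):\Gamma u=\sigma y,\ \Gamma^*y=\sigma u\}$.

A bounded operator $\Delta$ is *Hankel* if $\Delta S=S^*\Delta$. A *symbol* of $\Delta$ is a function $\Phi\in L^\infty$ with $\langle\Delta u,y\rangle=\int y^\top\Phi u$. We set

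$$J_\Delta(w,w')=\langle\Delta u,y'\rangle+\langle\Delta u',y\rangle=\int\hat w^*J(\Phi)\hat w',\qquad J(\Phi)=\begin{bmatrix}0&\Phi^*\\ \Phi&0\end{bmatrix}.$$

This form is invariant under $T$. We use three classical facts.

* **Nehari–Page** [14]. A Hankel operator $\Delta$ has a symbol with $\|\Phi\|_\infty=\|\Delta\|$.
* **Beurling–Lax** [14]. A closed $S$-invariant subspace of finite codimension in $H^2_m$ equals $\Theta H^2_m$, with $\Theta$ square, rational and inner.
* **Kronecker** [9, Chap. XII]. Let $V_1\subset V$ be finite-dimensional, and let $X:V_1\to V$ be linear, injective and without complex eigenvectors. Then $V$ has a basis consisting of $\dim V-\dim V_1$ chains $v,Xv,\dots$, whose non-terminal members span $V_1$.

## 3 Critical points

Fix $\mathbf x\in\mathcal S$ and write

$$E=\Gamma-\Gamma(\mathbf x),\qquad M=\ker R=\Theta H^2_m,\qquad M'=\ker L=\Psi H^2_p.$$

Let $\mathcal T$ be the range of the derivative $\Gamma'(\mathbf x)$, a finite-dimensional space of finite rank operators. The derivative $\dot R$ of $R$ in direction $(\dot A,\dot B,\dot C)$ is determined by

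$$\dot RS=A\dot R+\dot AR,\qquad \dot R=\dot B\ \text{ on constants},\tag{3}$$

and similarly for $\dot L$.

**Lemma 1** *The space $\mathcal T$ consists of all Hankel operators $\Delta$ with $\langle\Delta u,y\rangle=0$ on $M\times M'$. For every Hankel operator $E'$,*

$$\min_{\Delta\in\mathcal T}\|E'-\Delta\|=\sup\{\langle E'u,y\rangle:u\in M,\ y\in M',\ \|u\|=\|y\|=1\}.\tag{4}$$

*Proof* Operators $\dot L^*R+L^*\dot R$ have the stated property. Conversely, a Hankel operator with this property can be written $\Delta=L^*R_1+L_1^*R$ with $R_1,L_1$ bounded. The identity $\Delta S=S^*\Delta$ becomes

$$L^*(R_1S-AR_1)=(L_1S-A^\top L_1)^*R.$$

This operator vanishes on $\ker R$ and has range in $\operatorname{ran}L^*$, so it equals $L^*\dot AR$ for some $\dot A$. Let $\dot B,\dot C^\top$ be the restrictions of $R_1,L_1$ to constants. By (3), $X=L^*(R_1-\dot R)$ vanishes on constants and satisfies $XS=S^*X$. Hence $X=0$. Likewise $(L_1-\dot L)^*R=0$, so $\Delta\in\mathcal T$.

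In (4) the inequality $\ge$ is clear. If $\Phi$ is a symbol of $E'$, the right side is the norm of the Hankel operator with symbol $\Psi^\top\Phi\Theta$. Take a symbol $\Phi_1$ of that operator with least norm. Then $\Psi^{-\top}\Phi_1\Theta^{-1}$ has the same norm and defines an operator in $E'+\mathcal T$. □

**Proposition 1** *Let $\sigma=f(\mathbf x)>0$. Then $\mathbf x$ is Clarke critical if and only if*

$$N_0=\{(u,y)\in M\times M':Eu=\sigma y,\ E^*y=\sigma u\}$$

*is nonzero. In that case $\sigma$ is a Hankel singular value of $G$, and $N_0\subset K(\sigma)$.*

*Proof* By the chain rule for a convex function composed with a smooth map [6, Theorem 2.3.10], $\mathbf x$ is critical exactly when $\Delta=0$ minimizes $\|E-\Delta\|$ over $\mathcal T$. By (4) and compactness of $E$, this means $\langle Eu,y\rangle=\|E\|$ for some unit vectors $u\in M$, $y\in M'$. That is the condition $N_0\neq0$. Finally, $E=\Gamma$ on $M$ and $E^*=\Gamma^*$ on $M'$. □

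## 4 Active singular vectors

In Sects. 4–6, $\mathbf x$ is a critical point with positive value. Scaling $G$ and $C$, we assume $f(\mathbf x)=1$. The form

$$D(w)=\|w\|^2-J_E(w)$$

is nonnegative and $T$-invariant. Its kernel $N=\{(u,y):Eu=y,\ E^*y=u\}$ is finite-dimensional, and $D$ is coercive on $N^\perp$. Elements of $N$ are analytic, since the entries of $E$ decay exponentially. Fix a symbol $\Phi$ of $E$ with $\|\Phi\|_\infty=1$. Then

$$w\in N\iff (I-J(\Phi))\hat w=0\ \text{ a.e.}\tag{5}$$

Define $\pi:\mathcal H\to\mathbb R^{2k}$ and a form of signature $(k,k)$ by

$$\pi(u,y)=(Ru,Ly),\qquad[(a,b),(a',b')]=a^\top b'+b^\top a'.$$

Then $N_0=N\cap\ker\pi$ and $J_{\Gamma(\mathbf x)}(w,w')=[\pi w,\pi w']$.

Since $T$ has no eigenvectors, Kronecker's theorem gives a basis of $N_0$ of the form

$$T^aw_i,\qquad w_i=(u_i,S^{\kappa_i-1}y_i),\qquad 0\le a<\kappa_i,\quad 1\le i\le\rho.\tag{6}$$

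Here $\rho\ge1$, $u_i\in M$, $y_i\in M'$ and $\kappa_i\le\kappa(1)$. Put $n_0=\dim N_0$ and

$$U=[u_1\cdots u_\rho]=\Theta U_0,\qquad Y=[y_1\cdots y_\rho]=\Psi Y_0,\qquad \Lambda=\operatorname{diag}(z^{\kappa_i-1}).$$

The matrix $W=[\hat w_1\cdots\hat w_\rho]$ has upper block $U$ and lower block $V$, where $V^*=\Lambda Y^\top$.

**Lemma 2** *$U_0$ and $Y_0$ have analytic left inverses $U_0^\dagger$ and $Y_0^\dagger$.*

*Proof* Complexify, and suppose $U_0(\lambda)c=0$ with $|\lambda|\le1$ and $c\ne0$. Let $w=\sum c_iw_i=(u,y)$, and put

$$w'=\Bigl(\frac{u}{z-\lambda},\ \frac{zy}{1-\lambda z}\Bigr).$$

Then $w'\in M\times M'$. For $|\lambda|=1$ this uses $y(\bar\lambda)=0$, which holds because (5) gives $|y(\bar z)|=|u(z)|$ on the circle.

As $\hat w'=\hat w/(z-\lambda)$, we have $w'\in N_0$ and $Tw'=w+\lambda w'\in N_0$. Thus $w'$ is a nonzero combination of non-terminal members of (6). Considering the largest exponent $a$ which occurs, we see that $(T-\lambda)w'$ involves a basis vector with $a\ge1$. This contradicts $w=\sum c_iw_i$.

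So $U_0$ has full column rank on the closed disk. A Bézout identity for its maximal minors yields an analytic left inverse, and we take real parts of its coefficients. Transposing the system exchanges $u$ with $y$ and reverses the chains, which gives the claim for $Y_0$. □

We write $U^\dagger=U_0^\dagger\Theta^{-1}$ and $Y^\dagger=Y_0^\dagger\Psi^{-1}$. Non-minimal realizations are handled through the condition

$$\ker L^*\times\ker R^*\subset\pi N.\tag{7}$$

It holds for minimal realizations, where the left side is zero.

**Lemma 3** *If $\mathbf x$ is a local minimizer, then some local minimizer with the same Hankel operator satisfies (7).*

*Proof* Take an open neighborhood on which $f\ge1$. Among its points with the same Hankel operator as $\mathbf x$, choose one which maximizes the rank of $\pi|_N$, and call it $\mathbf x$ again. It is a local minimizer, so the constructions above apply to it.

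The unobservable subspace $\ker L^*$ is $A$-invariant. Let $a$ belong to it. For $u\in M$ let $\varphi_u\in H^2$ be the first entry of $U^\dagger u$, and put $R_1u=\varphi_u(A)a$. Set $R_1=0$ on $M^\perp$. Then $R_1u_1=a$, and $R_1S-AR_1$ vanishes on $M$. Hence $R_1S-AR_1=\dot AR$ for some $\dot A$ with range in $\ker L^*$. Let $\dot B$ be the restriction of $R_1$ to constants. By (3), $\dot R=R_1$.

Along $(A+t\dot A,B+t\dot B,C)$ both $L$ and the Hankel operator are constant, while $\dot\pi w_1=(a,0)$. Since $\pi w_1=0$, the rank of $\pi|_N$ would increase for small $t\neq0$ unless $(a,0)\in\pi N$. Transposition gives $(0,b)\in\pi N$ for $b\in\ker R^*$. □

## 5 Counting second-order directions

Assume (7). For $\eta\in\mathbb R^{2k}$ let $\ell_\eta(v)=[\pi v,\eta]$. This functional determines, and is determined by, the class of $\eta$ in

$$\mathcal E=(\mathbb R^k/\ker L^*)\times(\mathbb R^k/\ker R^*).$$

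Let $\mathcal P=\{\eta\in\mathcal E:\ell_\eta|_N=0\}$, which has codimension $\dim N-n_0$. By (7), the form $[\cdot,\cdot]$ is well defined on $\mathcal P$. For $\eta\in\mathcal P$ define $v_\eta\in N^\perp$ by $\ell_\eta=D(v_\eta,\cdot)$, and put

$$q(\eta)=[\eta,\eta]-D(v_\eta).$$

Note that $D(v_\eta)>0$ for $\eta\neq0$. As Sect. 6 will show, $q(\eta)$ measures the second-order gain on an active vector $w\in N_0$ when $\dot\pi w=\eta$.

Time invariance links the values of $\dot\pi$ along a chain, through the relation

$$\mathcal A=\bigl\{\bigl((a,A^\top b),(Aa,b)\bigr):(a,b)\in\mathcal E\bigr\}\subset\mathcal E\times\mathcal E.$$

We have $\dim\mathcal A=\dim\mathcal E$. For $(\eta,\eta')\in\mathcal A$, direct substitution gives

$$\ell_{\eta'}(Tv)=\ell_\eta(v),\qquad\text{and}\qquad[\eta',\eta']=[\eta,\eta]\ \text{ if }\eta,\eta'\in\mathcal P.\tag{8}$$

An *$\mathcal A$-chain* is a finite sequence whose consecutive pairs lie in $\mathcal A$.

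**Proposition 2** *Under (7), $q$ is positive definite on a subspace $\mathcal Z\subset\mathcal P$ of dimension at least $k-n(1)+n_0$, which has a basis consisting of at most $m-\rho$ $\mathcal A$-chains.*

*Proof* 1. We first bound the number $\nu$ of positive squares of $q$. On $\mathcal H\times\mathbb R^{2k}$ consider

$$D(v)+2\ell_\eta(v)+[\eta,\eta]=\|v\|^2-J_\Gamma(v)+[\pi v+\eta,\pi v+\eta].$$

The right side is positive definite on a subspace of codimension $n(1)+k$.

The preimage of $\mathcal P$ in $\mathbb R^{2k}$ contains a subspace $\mathcal P_-$ of dimension $2k-\dim N+n_0-\nu$ on which $q\le0$. At $(w-v_\eta,\eta)$, with $w\in N$ and $\eta\in\mathcal P_-$, the left side equals $q(\eta)\le0$. These points form a space of dimension $2k+n_0-\nu$. Hence $\nu\ge k-n(1)+n_0$.

2. Next we construct a subspace $\mathcal R\subset\mathcal A\cap(\mathcal P\times\mathcal P)$ with

$$\dim\mathcal R\ge\dim\mathcal P-(m-\rho),\qquad D(v_{\eta'})\le D(v_\eta)\ \text{ on }\mathcal R.\tag{9}$$

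Let $s=\dim\{u(0):(u,y)\in N_0\}$. Since $\operatorname{ran}T=\{(u,y):u(0)=0\}$, the space $N_1=T^{-1}(N_0\cap\operatorname{ran}T)$ has dimension $n_0-s$. It lies in $N$ by invariance of $D$, and $\dim(N_0\cap N_1)=n_0-\rho$.

For $(\eta,\eta')\in\mathcal A$, (8) shows that $\ell_\eta$ vanishes on $N_0+N_1$. So the requirement $\eta\in\mathcal P$ imposes at most $\dim N-n_0-\rho+s$ linear conditions on $\mathcal A$.

On the Hilbert space $(\mathcal H/N,D)$, the map $T$ induces an isometry between closed subspaces. Extend it by zero to a partial isometry $\tilde T$, and require in addition

$$\ell_{\eta'}=D(\tilde Tv_\eta,\cdot).$$

The two sides already agree on $\operatorname{ran}T+N_0$, which has codimension $m-s$. So this imposes at most $m-s$ further conditions. It implies $\eta'\in\mathcal P$ and $D(v_{\eta'})\le D(v_\eta)$. Adding the two counts gives (9).

3. Choose $\varepsilon>0$ so that $q_\varepsilon(\eta)=q(\eta)-\varepsilon D(v_\eta)$ is nondegenerate with $\nu$ positive squares. Let $e=\dim\mathcal P$. The form $q_\varepsilon(\eta')-q_\varepsilon(\eta)$ on $\mathcal P\times\mathcal P$ has signature $(e,e)$, and it is nonnegative on $\mathcal R$ by (8) and (9).

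In diagonalizing coordinates, $\mathcal R$ is the graph of a partially defined contraction. Extending that contraction gives a nonnegative subspace $\tilde{\mathcal R}\supset\mathcal R$ of dimension $e$. Scaling it by factors tending to 1 shows that $\tilde{\mathcal R}$ is a limit of positive definite subspaces. After small perturbations, these are graphs of maps $X_j:\mathcal P\to\mathcal P$ with

$$q_\varepsilon(X_j\eta)>q_\varepsilon(\eta)\quad\text{for }\eta\neq0.$$

Such a map has no eigenvalue of modulus 1. Iterating the inequality shows that $q_\varepsilon$ is negative definite on its stable subspace and positive definite on its antistable subspace $\mathcal Z_j$. Thus $\dim\mathcal Z_j=\nu$.

Pass to a subsequence along which $\mathcal Z_j$ and the graphs of $X_j|_{\mathcal Z_j}$ converge. We obtain a $\nu$-dimensional space $\mathcal Z$ on which $q_\varepsilon\ge0$, and a $\nu$-dimensional subspace of $\tilde{\mathcal R}\cap(\mathcal Z\times\mathcal Z)$. By (9),

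$$\dim\bigl(\mathcal A\cap(\mathcal Z\times\mathcal Z)\bigr)\ge\nu-(m-\rho).$$

4. On $\mathcal Z\setminus\{0\}$ we have $[\eta,\eta]\ge q(\eta)\ge\varepsilon D(v_\eta)>0$. By (8), $\mathcal A\cap(\mathcal Z\times\mathcal Z)$ is therefore the graph of a partially defined isometry of a Euclidean space. An eigenvector would give $Aa=\lambda a$ and $b=\lambda A^\top b$ in the quotient spaces, with $|\lambda|=1$. Stability of $A$ excludes this. Kronecker's theorem now supplies the basis. □

## 6 Descent along a parabola

To decrease $f$ we must gain on all of $N$, which may be much larger than $N_0$. The following result shows that a gain on $N_0$ suffices.

**Proposition 3** *Assume (7). Let $\eta:N_0\to\mathcal P$ be linear, with $q(\eta w)>0$ for $w\ne0$, and with $(\eta w,\eta Tw)\in\mathcal A$ whenever $w,Tw\in N_0$. Then there are directions $\mathbf h_1,\mathbf h_2$ and $c>0$ such that*

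$$f(\mathbf x+t\mathbf h_1+t^2\mathbf h_2)\le f(\mathbf x)-ct^2\quad\text{for all small }t>0.\tag{10}$$

*Proof* Let $\bar N=\{w\in\mathcal H:\hat w(z)\in\operatorname{ran}W(z)\text{ a.e.}\}$. By (5), $N_0\subset\bar N\subset N$. For $w=(u,y)\in\bar N$ we have $\hat w=Wr_w$, where $r_w=U^\dagger u$ is smooth on the circle. The elements of $N_0$ correspond to polynomial vectors $r$ with $\deg r_i<\kappa_i$.

1. *A frequency domain representation.* For small $\varepsilon>0$, the form

$$Q(v,w)=D(v)+2\ell_{\eta w}(v)+[\eta w,\eta w]-\varepsilon\|w\|^2$$

is nonnegative on $\mathcal H\times N_0$, because it equals $D(v+v_{\eta w})+q(\eta w)-\varepsilon\|w\|^2$. By (8) it is invariant under $T\times T$. Factor out null vectors, complete, and extend the induced isometry to an orthogonal operator on a larger Hilbert space.

Take the spectral measure of that operator with respect to the $m+p$ constant unit vectors of $\mathcal H$ and the vectors $w_1,\dots,w_\rho$ of the second factor. This is a positive semidefinite matrix measure which represents $Q$ in terms of $(\hat v,r_w)$, for finitely supported $v$.

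Its first $m+p$ diagonal entries are Lebesgue measure, because $D$ is the usual squared norm on each factor of $\mathcal H$. By positivity, the block coupling $\hat v$ to $r_w$ therefore has a density $\Xi\in L^2$. Let $\mu$ be the last $\rho\times\rho$ block. For all $v\in\mathcal H$ and all continuous $r$ we obtain

$$D(v)+2\int\hat v^*\Xi r+\int r^*d\mu\,r\ge0.\tag{11}$$

For $w\in N_0$ we have

$$\int\hat v^*\Xi r_w=\ell_{\eta w}(v),\qquad\int r_w^*d\mu\,r_w=[\eta w,\eta w]-\varepsilon\|w\|^2.\tag{12}$$

2. *The first variation.* Split $\Xi$ into blocks $\Xi_1,\Xi_2$ with $m$ and $p$ rows. Since $\ell_{\eta w}$ vanishes on $M\times M'$, applying (12) to the last and first members of the chains (6) gives

$$\Lambda^{-1}\Xi_1^*\Theta\in zH^2,\qquad\Psi^\top\Xi_2\in zH^2.\tag{13}$$

Taking for $v$ arbitrary multiples of $w_i$ in (11) gives $W^*\Xi=0$, that is,

$$(\Xi_1^*U)^*+\Lambda Y^\top\Xi_2=0.$$

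By (13), the first term has only negative Fourier modes and the second only positive ones. Hence $\Xi_1^*U=0$ and $Y^\top\Xi_2=0$. It follows that

$$F=\Xi_2U^\dagger+(Y^\dagger)^\top\Lambda^{-1}\Xi_1^*$$

satisfies $J(F)W=\Xi$ and $\Psi^\top F\Theta\in zH^2$.

Approximate $\Psi^\top F\Theta$ by its Taylor polynomials. By Lemma 1, $F$ is then an $L^2$-limit of symbols of elements of $\mathcal T$. As $\mathcal T$ is finite-dimensional, these elements converge to some $\Delta_1\in\mathcal T$, and

$$J_{\Delta_1}(v,w)=\int\hat v^*\Xi r_w\qquad(v\in\mathcal H,\ w\in\bar N).\tag{14}$$

In particular, $J_{\Delta_1}$ vanishes on $\bar N\times\bar N$.

3. *A first-order gain away from $\bar N$.* By (5), $V^*V=U^*U$. So $\Phi_0=V(U^*U)^{-1}U^*$ is pointwise a partial isometry, with $\ker(I-J(\Phi_0))=\operatorname{ran}W$. Let $E_0$ be its Hankel operator. Then $D_0=\|\cdot\|^2-J_{E_0}$ is nonnegative with kernel $\bar N$.

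On $M\times M'$ the form $D$ is coercive modulo $N_0$. Hence $D\ge\delta D_0$ there, for some $\delta\in(0,1)$. Applying (4) to $(E-\delta E_0)/(1-\delta)$, we find $\Delta_0\in\mathcal T$ and a Hankel contraction $E_1$ with $E-\Delta_0=\delta E_0+(1-\delta)E_1$. Thus

$$D_*:=D+J_{\Delta_0}=\delta D_0+(1-\delta)\bigl(\|\cdot\|^2-J_{E_1}\bigr)\ge0.$$

Since $D_*$ vanishes on $N_0$, a contractive symbol $\Phi_1$ of $E_1$ satisfies $(I-J(\Phi_1))W=0$. The kernel of $D_*$ is therefore exactly $\bar N$. Being a compact perturbation of the identity, $D_*$ is coercive on $\bar N^\perp$.

Choose $\tau>0$ such that $\tau D_*(v)+J_{\Delta_1}(v)\ge\|v\|^2$ on $\bar N^\perp$. Then choose $\mathbf h_1$ with $\Gamma'(\mathbf x)\mathbf h_1=\Delta_1+\tau\Delta_0$.

4. *The second variation.* Let $\dot\pi$ be the derivative of $\pi$ along $\mathbf h_1$, and let $w\in N_0$. As $\pi w=0$ and $J_{\Delta_0}(\cdot,w)=0$, (12) and (14) give $[\pi v,\dot\pi w]=\ell_{\eta w}(v)$ for all $v$. So $\dot\pi w$ represents the class $\eta w$. The Hankel operator $\Omega=\frac12\Gamma''(\mathbf x)[\mathbf h_1,\mathbf h_1]$ consequently satisfies

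$$J_\Omega(w)=[\dot\pi w,\dot\pi w]=[\eta w,\eta w]\qquad(w\in N_0).$$

Take a symbol $\Phi_2$ of $\Omega$, and let $\omega$ be the Hermitian measure $W^*(J(\Phi_2)-\varepsilon I)W-\mu$. By (12), $\int r_w^*d\omega\,r_w=0$ on $N_0$. Polarization shows that the Fourier coefficients of $\omega_{il}$ with indices $-\kappa_l<j<\kappa_i$ vanish.

Each symmetric partial Fourier sum of $\omega$ thus has the form $\Lambda P+(\Lambda P)^*$, where $P$ is a matrix polynomial with $P(0)=0$. This sum equals $W^*J(F_P)W$ for $F_P=(Y^\dagger)^\top PU^\dagger$, and $F_P$ is a symbol of an element of $\mathcal T$.

Since the $r_w$ are smooth, the corresponding forms on $\bar N$ converge to $\int r_w^*d\omega\,r_w$. The forms $J_\Delta|_{\bar N}$, $\Delta\in\mathcal T$, make up a finite-dimensional space, which therefore contains the limit. We obtain $\Delta_2\in\mathcal T$ with

$$J_{\Omega+\Delta_2}(w)=\int r_w^*d\mu\,r_w+\varepsilon\|w\|^2\qquad(w\in\bar N).$$

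Choose $\mathbf h_2$ with $\Gamma'(\mathbf x)\mathbf h_2=\Delta_2$.

5. *The estimate.* Let $E(t)=\Gamma-\Gamma(\mathbf x+t\mathbf h_1+t^2\mathbf h_2)$ and $D^{(t)}=\|\cdot\|^2-J_{E(t)}$. For $w\in\bar N$, $v\in\bar N^\perp$ and small $t>0$, Taylor expansion gives

$$\begin{aligned}D^{(t)}(w+v)\ge{}&(1-\tau t)D(v)+2t\int\hat v^*\Xi r_w+t^2\int r_w^*d\mu\,r_w\\&+t\|v\|^2+\varepsilon t^2\|w\|^2-c_1\bigl(t^2\|v\|\|w\|+t^2\|v\|^2+t^3\|w\|^2\bigr),\end{aligned}$$

where $c_1$ is a constant. Apply (11) with $r=tr_w/(1-\tau t)$. It shows that the first three terms sum to at least $-c_2t^3\|w\|^2$, for another constant $c_2$. Moreover,

$$c_1t^2\|v\|\|w\|\le\tfrac t4\|v\|^2+c_1^2t^3\|w\|^2.$$

Hence $D^{(t)}\ge\frac\varepsilon2t^2\|\cdot\|^2$ for small $t>0$, which says $\|E(t)\|\le1-\frac\varepsilon2t^2$. □

## 7 Local minima

**Theorem 1** *Let $G$ have exponentially decaying impulse response, let $k\ge1$, and put $d=\min\{m,p\}$.*

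(i) *If $\mathbf x$ is a spurious local minimizer of (2), then $\sigma=f(\mathbf x)$ is a Hankel singular value satisfying (1). In particular, $d\ge3$ and $\kappa(\sigma)\ge2$.*

(ii) *Let $\mathbf x$ be a critical point and a minimal realization, with $\sigma=f(\mathbf x)>\sigma_{k+1}$. Then $d\ge2$. If (1) fails, then $f$ decreases quadratically along a parabola, as in (10).*

*Proof* By Proposition 1, $\sigma$ is a singular value, and $\sigma>\sigma_{k+1}$ means $k\ge n(\sigma)$. After scaling and, if necessary, transposing, we have $\sigma=1$ and $m=d$. We may assume (7), by Lemma 3 in case (i) and by minimality in case (ii).

Proposition 2 gives at most $d-1$ $\mathcal A$-chains, of total length at least $k-n(1)+n_0\ge1$. Hence $d\ge2$.

Suppose (1) fails, so that $k-n(1)\ge(d-2)(\kappa(1)-1)$. We assign the chains (6), one after another, to initial segments of the unused parts of these $\mathcal A$-chains. When a chain of length $l\le\kappa(1)$ is to be assigned, the unused parts have total length at least

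$$k-n(1)+l\ge(d-2)(l-1)+l=(d-1)(l-1)+1.$$

There are at most $d-1$ of them, so one has length at least $l$. The assignment can therefore be completed.

It defines an injective linear map $\eta:N_0\to\mathcal Z$ satisfying the hypotheses of Proposition 3. This gives (10), which proves (ii) and contradicts local minimality in (i). □

**Corollary 1** *Every local minimizer of (2) is global in each of the following cases:*

(a) *the Hankel singular values exceeding $\sigma_{k+1}$ are simple;*

(b) *$\min\{m,p\}\le2$;*

(c) *$G$ has finite McMillan degree $n_x$ and $k>(d-1)(n_x-1)$.*

*Proof* In each case (1) is impossible. For (a) use $\kappa(\sigma)=1$, and for (c) use $\kappa(\sigma)\le n(\sigma)\le n_x$. □

*Remark 2* Condition (a) is generic among stable triples of a given order. Indeed, the discriminant of the characteristic polynomial of the product of the Gramians is a rational function of the triple. It is not identically zero, by induction on the order: adding a sufficiently small mode with a new pole keeps the existing singular values distinct and creates one small new one.

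Neither (1) nor the threshold in (c) can be improved.

**Proposition 4** *Let $d\ge3$, $\kappa\ge2$ and $G(z)=z^{-\kappa}e_1e_1^\top$, so that $n(1)=\kappa(1)=n_x=\kappa$. For every $k$ with $\kappa\le k<\kappa+(d-2)(\kappa-1)$, program (2) has optimal value $0$, and has a local minimizer with value $1$ which is a minimal realization.*

*Proof* The optimal value is $0$ because $k\ge\kappa$. Since $k\le(d-1)(\kappa-1)$, we can write $k=l_2+\dots+l_d$ with $0\le l_i\le\kappa-1$. Let $\mathbf x$ be the direct sum of shift registers realizing

$$\tfrac12\sum_{l_i>0}z^{-l_i}e_ie_i^\top.$$

It is minimal, $A^{\kappa-1}=0$, and $f(\mathbf x)=1$.

For a nearby $\mathbf x'=(A',B',C')$ put $b=B'e_1$ and $c=C'^\top e_1$. Applying the error operator and its adjoint to the constant $e_1$ gives

$$2f(\mathbf x')^2\ge2-4c^\top A'^{\,\kappa-1}b+\|L'^*b\|^2+\|R'^*c\|^2.$$

By minimality, the last two terms sum to at least $\alpha(|b|^2+|c|^2)$ near $\mathbf x$, for some $\alpha>0$. Also $\|A'^{\,\kappa-1}\|\le\alpha/2$ near $\mathbf x$. Hence $f(\mathbf x')\ge1$. □

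*Remark 3* Condition (1) is necessary for every system and sufficient for this family. We do not claim that it is sufficient for every system.

## 8 Global convergence

Sublevel sets of $f$ are not compact. Realizations may become unbounded, and poles may approach the unit circle. We now show that neither effect creates a trap.

Call $\mathbf x\in\mathcal S$ *normalized* if $\|A\|\le1$ and $\|R\|^2,\|L\|^2\le\|\Gamma(\mathbf x)\|+1$.

**Lemma 4** (i) *Every $\mathbf x\in\mathcal S$ can be normalized by a similarity with positive determinant.*

(ii) *If $\mathbf x_j$ are normalized and $f(\mathbf x_j)\to c<\infty$, a subsequence converges to a triple $(A,B,C)$. Let $\Pi$ be the spectral projection of $A$ for the open unit disk. Then $C\Pi=C$, and*

$$\mathbf x(s)=(A\Pi+sA(I-\Pi),B,C)\in\mathcal S,\qquad f(\mathbf x(s))\le c\qquad(0\le s<1).$$

*Proof* (i) Solve the two Lyapunov equations with $BB^\top+\varepsilon I$ and $C^\top C+\varepsilon I$ in place of $BB^\top$ and $C^\top C$. Balance the solutions to a common $\Sigma\succ0$, reflecting a coordinate if needed to make the determinant positive. Then $RR^*,LL^*\preceq\Sigma$, and $\|\Sigma\|\to\|\Gamma(\mathbf x)\|$ as $\varepsilon\to0$.

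The matrices $\Sigma^{-1/2}A^\top\Sigma^{1/2}$ and $\Sigma^{-1/2}A\Sigma^{1/2}$ are contractions whose product is similar to $A^\top A$. So $\|A\|\le1$, as for ordinary balancing [15].

(ii) The sequence is bounded. The limit $A$ is a contraction, so $\operatorname{ran}(I-\Pi)$ reduces $A$, and $A$ is orthogonal there. Fatou's lemma gives $\sum\|A^tB\|^2<\infty$ and $\sum\|CA^t\|^2<\infty$, whence $\Pi B=B$ and $C\Pi=C$.

Thus $\mathbf x(s)$ is stable with impulse response $CA^tB$. Its Hankel operator is the weak limit of $\Gamma(\mathbf x_j)$ along the subsequence, and the operator norm is weakly lower semicontinuous. □

**Theorem 2** *For every $G$ with exponentially decaying impulse response, every $k\geq1$ and every $\gamma$, each connected component of $\{\mathbf x\in\mathcal S:f(\mathbf x)<\gamma\}$ contains a point with $f=\sigma_{k+1}$.*

*Proof* 1. Let $\mathcal C$ be a component and $c=\inf_{\mathcal C}f$. We show that $c$ is attained. Matrices with positive determinant form a connected set, so $\mathcal C$ contains a normalized minimizing sequence $\mathbf x_j$. Apply Lemma 4(ii).

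Let $\Pi_j\to\Pi$ be the spectral projections of $A_j$ for a fixed disk $|z|<\theta<1$ containing the stable eigenvalues of $A$. For $0\le s\le1$, the triples

$$\mathbf x_j(s)=(A_j\Pi_j+sA_j(I-\Pi_j),\ B_j,\ C_j\Pi_j)$$

are stable, and their Hankel operator does not depend on $s$. We have $\mathbf x_j(0)\to\mathbf x(0)$ and $f(\mathbf x(0))\le c<\gamma$. For large $j$, the point $\mathbf x_j(1)$ therefore lies in the component of $\mathbf x(0)$.

Now $\mathbf x_j(1)$ and $\mathbf x_j$ differ only in $C$, and $f$ is convex in $C$. So that component is $\mathcal C$, and $\mathbf x(0)$ minimizes $f$ on the open set $\mathcal C$.

2. If the nonzero singular values are simple, Corollary 1 gives $c=\sigma_{k+1}$.

In general, take $\mathbf x\in\mathcal C$ and $\varepsilon>0$ with $f(\mathbf x)+2\varepsilon<\gamma$. By truncation and Remark 2, there is a finite-dimensional system with simple nonzero singular values whose Hankel operator is within $\varepsilon$ of $\Gamma$. Let $\tilde f$ be its objective. The component of $\{\tilde f<\gamma-\varepsilon\}$ through $\mathbf x$ lies in $\mathcal C$, and it contains a point with $\tilde f\le\sigma_{k+1}+\varepsilon$. Hence $c\le\sigma_{k+1}+2\varepsilon$, and we let $\varepsilon\to0$. □

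A small addition now turns any descent method into a global one.

---

**Algorithm 1** Descent with local random trial steps

**Parameters:** a radius $r_0>0$ and a starting point $\mathbf x^1\in\mathcal S$.

▷ **Step 1** (Descent). Find a normalized $\mathbf y^j\in\mathcal S$ with $f(\mathbf y^j)\le f(\mathbf x^j)$. For instance, take finitely many descent steps of the bundle method of [8] and apply Lemma 4(i).

▷ **Step 2** (Trial step). Given the past, draw $\mathbf z^j$ uniformly from the Euclidean ball of radius $r_0$ about $\mathbf y^j$.

◇ **Step 3** (Acceptance). If $\mathbf z^j\in\mathcal S$ and $f(\mathbf z^j)<f(\mathbf y^j)$, put $\mathbf x^{j+1}=\mathbf z^j$. Otherwise put $\mathbf x^{j+1}=\mathbf y^j$. Return to step 1.

---

**Theorem 3** *Suppose (2) has no spurious local minimizer, as in each case of Corollary 1. Then for every $\mathbf x^1\in\mathcal S$ and every $r_0>0$, Algorithm 1 satisfies $f(\mathbf x^j)\to\sigma_{k+1}$ almost surely.*

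*Proof* Fix a countable base of open balls in parameter space. By the conditional Borel–Cantelli lemma, almost surely every base ball contained in infinitely many sampling balls contains some $\mathbf z^j$. Consider a run with this property, and suppose $c=\lim f(\mathbf x^j)>\sigma_{k+1}$.

By Lemma 4(ii), a subsequence of $\mathbf y^j$ converges, and within distance $r_0/4$ of its limit there is a stable point with $f\le c$. Either its value is less than $c$, or it is not a local minimizer. In both cases, some base ball within distance $r_0/2$ of the limit consists of stable points with $f<c$.

This ball lies in infinitely many sampling balls, so it contains some $\mathbf z^j$. Then $f(\mathbf x^{j+1})<c$, a contradiction. □

## 9 Conclusion

We have shown that, for a stable system, Hankel norm reduction in state-space coordinates has no spurious local minima when the nonzero Hankel singular values are distinct or when $\min\{m,p\}\le2$. Exceptions require a chain of Schmidt pairs and an order in the sharp range (1). Outside these exceptions, descent with balancing and small random trial steps reaches the optimal value in the limit almost surely, which gives a theoretical basis for the experiment of [8]. We have not obtained a rate of convergence, and our results do not cover structured models or feedback synthesis for general plants.
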